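# Additive Dimension, Thin Frequency Sets and the Weak Convergence of Empirical Characteristic Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** On a cube, the empirical characteristic process of a law $F$ on $R^d$ converges weakly if and only if the Dudley–Fernique condition holds. We show that this condition is equivalent to a tail condition, to a moment condition and to a condition on the sample, once size is measured by additive dimension. We then characterize the compact frequency sets on which the criterion is valid for every $F$. They are exactly the sets which, for each dissociated sequence, carry a measure of positive entropy along that sequence. They are also the sets on which boundedness of a stationary Gaussian field with continuous covariance forces continuity everywhere. Generating the group $R^d$ is sufficient for this property but not necessary, and Hausdorff dimension does not decide it.

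## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a probability measure $F$ on $R^d$ with characteristic function $C$, and put

$$C_n(t)=\frac1n\sum_{k=1}^n e^{i\langle t,X_k\rangle},\qquad Y_n(t)=n^{1/2}(C_n(t)-C(t)). \tag{1.1}$$

For a nonempty compact $S\subset R^d$, let $\mathscr C(S)$ be the space of continuous complex functions on $S$ with the supremum norm $\|\cdot\|_S$. Let $\bar\phi$ be the non-decreasing rearrangement of $(1-\operatorname{Re}C)^{1/2}$ on $[-\frac12,\frac12]^d$.

The weak convergence of $Y_n$ was taken up by Feuerverger and Mureika [8], and settled by Csörgő [4] and Marcus [12] for $d=1$ and by Csörgő [5] for all $d$. When $S$ is a cube, $Y_n$ converges weakly in $\mathscr C(S)$ if and only if

$$\int_0\frac{\bar\phi(h)}{h(\log (1/h))^{1/2}}\,dh<\infty. \tag{1.2}$$

This is the Dudley–Fernique condition [7] for the continuity of the stationary Gaussian field with spectral measure $F$.

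Section 3 of [5] leaves two questions. The first is what (1.2) says about $F$. A sufficient logarithmic moment condition is given there, in the tradition of Hunt [9] and Salem and Zygmund [16], but it is not necessary. The second concerns $S$. Theorem 3.1 of [5] is stated for an arbitrary compact set, but its necessity half rests on Fernique's theorem for sets with interior, and it fails for finite sets. Call $S$ *determining* if, for every $F$, weak convergence of $Y_n$ in $\mathscr C(S)$ is equivalent to (1.2). Which sets are determining?

We answer both questions by means of one notion. A finite or countable family $(x_k)$ in $R^d$ is *dissociated* if

$$\Big|\sum_k\theta_kx_k\Big|\ge1$$

for every nonzero, finitely supported choice of $\theta_k\in\{-1,0,1\}$. The *additive dimension* $\dim A$ of $A\subset R^d$ is the supremum of the cardinalities of its dissociated subsets.

Sect. 2 collects the tools. Sect. 3 splits a spectral measure into layers from which large dissociated sets can be sampled. In Sect. 4 we prove that (1.2) is equivalent to each of

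$$\sum_{k\ge1}\Big(\frac1k\inf_{\dim A\le k}P\{X_1\notin A\}\Big)^{1/2}<\infty,
\qquad
\sum_{n\ge1}\frac{\dim\{X_1,\ldots,X_n\}}{n^{3/2}}<\infty\ \text{ a.s.},$$

and to a moment condition. These come with two-sided bounds for the expected supremum of the Gaussian field. Sect. 5 characterizes the determining sets. In particular, if the criterion (1.2) fails on $S$ for some law, then it fails for a law carried by a dissociated sequence. Sect. 6 compares the characterization with the algebraic and metric size of $S$.

The closest earlier work concerns thin sets of characters of a compact group, where dissociated sets are called quasi-independent. Pisier [14] characterized Sidon sets through their quasi-independent subsets, and Bourgain [2] obtained a weighted form of this theorem. Rodríguez-Piazza [15] related the largest such subset of a finite set to the norms of random polynomials with that spectrum. Lemma 3.1 below is a variant of the duality argument of Marcus and Pisier [13] that underlies this work, and Lemma 3.2 adapts Bourgain's extraction. Thus, for laws on the integers, the main ingredients of Sect. 4 are available in those papers, although we have not seen the criterion stated. As for $S$, Déchamps-Gondim [6] studied Sidon's inequality on compact sets with interior. Talagrand's theorem [17] decides boundedness for each given pair $(S,F)$, but does not say on which $S$ boundedness amounts to (1.2). We know of no earlier characterization of these sets.

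Separable versions of all processes are used throughout.

## 2. Gaussian Suprema and Dissociated Sets

Put $Q=[-1,1]^d$, and let $\|\cdot\|_p$ refer to the uniform probability on $Q$. The letter $K$ denotes constants depending only on $d$. We write $A\lesssim B$ for $A\le KB$, and $A\asymp B$ if also $B\lesssim A$. Symmetrization, the contraction principle, Gaussian concentration and the Sudakov–Fernique inequality are used in their standard forms [11].

Let $\nu$ be a finite measure on $R^d$, with mass $|\nu|$ and transform $\hat\nu(t)=\int e^{i\langle t,x\rangle}d\nu(x)$. Let $Z_\nu$ be the centred complex Gaussian field with

$$EZ_\nu(s)\overline{Z_\nu(t)}=\hat\nu(s-t),\qquad EZ_\nu(s)Z_\nu(t)=0.$$

It is stationary. If $\nu=\sum a_k^2\delta_{x_k}$, we may take $Z_\nu(t)=\sum a_kg_ke^{i\langle t,x_k\rangle}$. Here and below the $g$'s are independent standard complex Gaussian variables, $E|g|^2=1$, independent of all sampled points. Define

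$$\sigma_\nu(s,t)^2=\int|e^{i\langle s,x\rangle}-e^{i\langle t,x\rangle}|^2d\nu(x),\qquad
w_S(\nu)=E\|Z_\nu\|_S,\qquad w=w_Q.$$

The field is a.s. bounded on $S$ if and only if $w_S(\nu)<\infty$. We have

$$w_S(a\nu)=a^{1/2}w_S(\nu),\qquad
\tfrac12|\nu|^{1/2}\le w_S(\nu)\le w_S(\nu+\nu')\le w_S(\nu)+w_S(\nu'). \tag{2.1}$$

Since $w_S$ is the supremum of $w_{S'}$ over finite $S'\subset S$, it is weakly lower semicontinuous in $\nu$. Hence $w_S(\nu)$ is the supremum of its values on the restrictions of $\nu$ to balls. By Sobolev's inequality, $w$ is bounded on the probability measures carried by a fixed ball.

For a finite set $\Gamma$ and a compact set $B$, stationarity and concentration give

$$w_{\Gamma+B}(\nu)\le w_B(\nu)+(2|\nu|\log\#\Gamma)^{1/2}. \tag{2.2}$$

If $0\in B$, then considering the real parts of $\pm(Z_\nu-Z_\nu(0))$ and $\pm i(Z_\nu-Z_\nu(0))$ gives

$$w_B(\nu)\le|\nu|^{1/2}+4E\sup_B\operatorname{Re}Z_\nu. \tag{2.3}$$

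**Theorem A** ([7], [12], [5]). *Condition (1.2), finiteness of $w(F)$, and sample continuity of $Z_F$ on $R^d$ are equivalent. They imply that $Y_n$ converges weakly in $\mathscr C(S)$ for every compact $S$.*

Conversely, weak convergence in $\mathscr C(S)$ implies $w_S(F)<\infty$. Indeed, let $Y$ be the limit and $\zeta$ an independent real standard normal variable. If $Y',Y''$ are independent copies of $Y+\zeta C$, then $2^{-1/2}(Y'+iY'')$ is a version of $Z_F$ on $S$, as in [5].

**Theorem B** (Talagrand [17], [18]). *There is an absolute constant $L$ with the following property. If $w_S(\nu)<\infty$, there are nonempty sets $S_j\subset S$ with $\#S_j\le2^{2^j}$ and*

$$\sup_{t\in S}\sum_{j\ge0}2^{j/2}\sigma_\nu(t,S_j)\le Lw_S(\nu).$$

The subset sums of a dissociated set are at mutual distance at least one. Comparing volumes, $N$ dissociated points of length at most $M$ therefore satisfy

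$$2^N\le(2NM+1)^d. \tag{2.4}$$

The next lemma contains the Riesz product bound, a form of Chang's lemma [3], and Esseen's inequality.

**Lemma 2.1.** (i) *If $x_1,\ldots,x_n$ are dissociated and $|c_k|\le1$, then*

$$\int_{2Q}\prod_{k=1}^n\big(1+\operatorname{Re}(c_ke^{i\langle t,x_k\rangle})\big)\,dt\le K.$$

(ii) *Let $B\subset2Q$ have volume $|B|>0$, and let $A$ be the set of $x$ for which the average of $\cos\langle t,x\rangle$ over $B$ is at least $\frac12$. Then $\dim A\le16\log(K/|B|)$.*

(iii) *If $\xi$ has characteristic function $\psi$ and $r\ge1$, then $\sup_zP\{|\xi-z|\le r\}\lesssim r^d\|\psi\|_1$.*

*Proof.* Fix a Schwartz function $\kappa\ge0$ such that $\kappa\ge1$ on $2Q$ and $\hat\kappa$ is supported in the open unit ball. The product in (i) is nonnegative, and equals 1 plus exponentials with frequencies of length at least one. Its integral against $\kappa$ is thus $\int\kappa$, which proves (i).

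For (ii), take dissociated $x_1,\ldots,x_n\in A$ and $c_k=\frac14$. Since $\log(1+v)\ge v-v^2$ for $|v|\le\frac14$, the logarithm of the product has average at least $n/16$ over $B$. Jensen's inequality and (i) give $e^{n/16}\le K/|B|$.

For (iii), Fourier inversion gives $P\{|\xi-z|\le1\}\le E\kappa(\xi-z)\lesssim\|\psi\|_1$. Now cover a ball of radius $r$ by $Kr^d$ unit balls. ∎

## 3. Decomposition of a Spectral Measure

For a nonempty finite $A\subset R^d$, let $W(A)$ be the maximum of $w(\rho)$ over probability measures $\rho$ on $A$.

**Lemma 3.1.** *A maximizing $\rho$ satisfies $\|\hat\rho\|_p\lesssim p^{1/2}/W(A)$ for $2\le p<\infty$.*

*Proof.* Write $W=W(A)$ and $\rho=\sum a_x^2\delta_x$ with $a_x\ge0$. On $\mathbb C^A$ consider the norm

$$N(b)=E\Big\|\sum_xb_xg_xe^{i\langle\cdot,x\rangle}\Big\|_Q=w\Big(\sum_x|b_x|^2\delta_x\Big).$$

Then $N(b)\le W|b|_2$ and $N(a)=W$. By the Hahn–Banach theorem there is a linear functional $\ell$ with $|\ell|\le N$ and $\ell(a)=W$. Equality in the Cauchy–Schwarz inequality forces $\ell(b)=W\sum a_xb_x$.

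Let $p'$ be conjugate to $p$, let $\|h\|_{p'}\le1$, and put $b_x=a_x2^{-d}\int_Qe^{i\langle s,x\rangle}h(s)\,ds$. The inequality $|\ell(b)|\le N(b)$ and Hölder's inequality give

$$W\Big|2^{-d}\int_Q\hat\rho h\Big|
\le E\sup_{t\in Q}\Big|2^{-d}\int_QZ_\rho(t+s)h(s)\,ds\Big|
\le E\Big(2^{-d}\int_{2Q}|Z_\rho|^p\Big)^{1/p}\lesssim p^{1/2}.$$

Take the supremum over $h$. ∎

The use of a maximal relation in the next proof, and the weighting of the levels, are taken from [2].

**Lemma 3.2.** *There is a power of two $R=R(d)\ge2$ with the following property. Let $n_j\ge R$ be finitely many powers of two, any two of which differ by a factor of at least $R$. Let $\rho_j$ be probability measures with*

$$\|\hat\rho_j\|_{n_j}\le1/144.$$

*Let the $X_{jk}$, $1\le k\le n_j$, be independent, $X_{jk}$ having law $\rho_j$. Then, with probability at least $\frac12$, there are index sets $I_j$ with $\#I_j\ge n_j/2$ such that the whole family $(X_{jk})_{j,\,k\in I_j}$ is dissociated.*

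*Proof.* Call $\theta\in\{-1,0,1\}^{n_j}$ a *$j$-relation* if there are integer vectors $z_l\in\mathbb Z^{n_l}$, $l\ne j$, such that

$$|z_l|_1\le\frac{n_j}{n_l}|\theta|_1,\qquad
\Big|\sum_k\theta_kX_{jk}+\sum_{l\ne j}\sum_kz_{lk}X_{lk}\Big|\le|\theta|_1. \tag{3.1}$$

The zero vector is a $j$-relation. So is the sum of two $j$-relations with disjoint supports.

We first count the possible $z_l$, all of which satisfy $|z_l|_1\le n_j^2/n_l$. For positive integers $a,b$ and $m=\min(a,b)$, at most $2^m\binom{a+b}{m}$ vectors in $\mathbb Z^a$ have $\ell^1$ norm at most $b$. With $r=\max(n_l/n_j,n_j/n_l)$, this leaves at most $(4er^2)^{n_j/r}$ choices for $z_l$. The same bound holds if $n_j^2/n_l<1$, when $z_l=0$. The number of choices for $(z_l)_{l\ne j}$ is therefore at most

$$\exp\Big(2n_j\sum_{s\ge1}R^{-s}\log(4eR^{2s})\Big)\le2^{n_j},$$

provided $R$ is large.

Fix these vectors and a $\theta$ with $|\theta|_1\ge n_j/2$, and condition on the levels $l\ne j$. By Lemma 2.1(iii), the second inequality of (3.1) has probability at most

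$$Kn_j^d\big\||\hat\rho_j|^{|\theta|_1}\big\|_1
\le Kn_j^d\|\hat\rho_j\|_{n_j}^{|\theta|_1}\le Kn_j^d12^{-n_j}.$$

There are at most $3^{n_j}$ vectors $\theta$. So the probability that, for some $j$, there is a $j$-relation with $|\theta|_1\ge n_j/2$ is at most $K\sum_jn_j^d2^{-n_j}$. This is at most $\frac12$ for large $R$.

Outside that event, choose for each $j$ a $j$-relation with the largest support, and let $I_j$ be the complement of this support. Suppose that sign vectors $\theta_j$ supported in the $I_j$, not all zero, satisfy $|\sum_{j,k}\theta_{jk}X_{jk}|<1$. Choose $j$ maximizing $n_j|\theta_j|_1$. Then $\theta_j$ is a nonzero $j$-relation, with $z_l=\theta_l$. Adding it to the chosen one contradicts maximality. ∎

**Proposition 3.3.** *Let $\nu$ be a finite measure with compact support, and let $n_*\ge R$. There is a finite, possibly empty, system $(\rho_j,n_j)$ satisfying the hypotheses of Lemma 3.2, with $n_j\ge n_*$, and there are numbers $m_j>0$, such that*

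$$\sum_jm_j\rho_j\le\nu,\qquad w(\rho_j)\lesssim n_j^{1/2}, \tag{3.2}$$

$$w(\nu)\lesssim(n_*|\nu|)^{1/2}+\sum_jb_j,\qquad\text{where } b_j=(n_jm_j)^{1/2}. \tag{3.3}$$

*Proof.* We first write $\nu$ as a finite sum $\sum_{j\ge0}m_j\rho_j$ in which, whenever $m_j>0$, $\rho_j$ is a probability measure with

$$w(\rho_j)\le2^{j/2},\qquad\|\hat\rho_j\|_p\lesssim(p2^{-j})^{1/2}\quad(p\ge2). \tag{3.4}$$

Suppose that $\nu$ has finite support $A_1$. Take a maximizer for $W(A_1)$, and subtract from $\nu$ the largest multiple of it that leaves a nonnegative measure. The remainder has a strictly smaller support $A_2$. Repeat until nothing is left.

Assign step $s$ to the least $j\ge0$ with $W(A_s)\le2^{j/2}$. By minimality and (2.1), $W(A_s)\ge\frac12 2^{j/2}$. Let $m_j\rho_j$ be the sum of the measures subtracted at the steps assigned to $j$. They are all carried by the support at the first of these steps, which gives the first bound in (3.4). The second follows from Lemma 3.1 and the triangle inequality.

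A general $\nu$ is a weak limit of finitely supported measures in a fixed ball. As $w$ is bounded on the probability measures on that ball, only boundedly many $j$ occur. Pass to a subsequence along which the masses and the measures converge. Both bounds in (3.4) pass to the limit.

Now put $n_j=2^{j-l}$, where $l=l(d)$ is so large that (3.4) gives $\|\hat\rho_j\|_{n_j}\le1/144$ whenever $n_j\ge2$. By (2.1),

$$w(\nu)\le\sum_j(2^jm_j)^{1/2}.$$

The indices with $n_j<n_*$ contribute $\lesssim(n_*|\nu|)^{1/2}$. Divide the others into residue classes modulo $\log_2R$, and keep the class with the largest contribution. ∎

## 4. Weak Convergence: An Arithmetic Criterion

Put

$$q_k=\inf\{1-F(A):A\text{ Borel},\ \dim A\le k\},\qquad D_n=\dim\{X_1,\ldots,X_n\}.$$

Call a Borel function $y:R^d\to[1,\infty]$ *admissible* if $\sum_{x\in\Lambda}1/y(x)\le1$ for every dissociated set $\Lambda$. Define

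$$\Phi_1(F)=1+\sum_{k\ge1}\Big(\frac{q_k}{k}\Big)^{1/2},\qquad
\Phi_2(F)=1+\sum_{n\ge1}\frac{ED_n}{n^{3/2}},\qquad
\Phi_3(F)=\inf_{y\text{ admissible}}\Big(\int y\,dF\Big)^{1/2}.$$

**Theorem 4.1.** *For every probability measure $F$ on $R^d$,*

$$w(F)\asymp\Phi_1(F)\asymp\Phi_2(F)\asymp\Phi_3(F), \tag{4.1}$$

*infinite values included. Each of the following is equivalent to (1.2), and hence to the weak convergence of $Y_n$ on a cube:*

(i) $\sum_k(q_k/k)^{1/2}<\infty$;

(ii) $\sum_nn^{-3/2}D_n<\infty$ *almost surely;*

(iii) $Ey(X_1)<\infty$ *for some admissible $y$.*

*Remark 4.2.* By (2.4), a ball of radius $u\ge2$ about the origin has additive dimension $\lesssim\log u$. Using only balls in $q_k$ gives the sufficient condition of Salem–Zygmund type,

$$\sum_k\big(k^{-1}P\{\log|X_1|>k\}\big)^{1/2}<\infty.$$

So this condition becomes necessary when balls are replaced by arbitrary sets of comparable additive dimension. Likewise, a constant multiple of $\log|x|(\log\log|x|)^{1+\varepsilon}$, modified near the origin, is admissible. Thus (iii) contains the moment conditions of [9] and [5].

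At the other extreme, if $F=\sum p_k\delta_{x_k}$ with $(x_k)$ dissociated, then

$$\Phi_3(F)=\sum_kp_k^{1/2}. \tag{4.2}$$

The lower bound is the Cauchy–Schwarz inequality. For the upper bound take $y(x_k)=p_k^{-1/2}\sum_lp_l^{1/2}$, and $y=\infty$ elsewhere.

*Proof of Theorem 4.1.* Since $q_k$ is non-increasing, $\Phi_1\asymp1+\sum_{j\ge0}(2^jq_{2^j})^{1/2}$.

*Step 1: $\Phi_1\lesssim w(F)$.* Assume $w(F)<\infty$. Take the sets $Q_j\subset Q$ of Theorem B, and let $e_j$ be the average of $\sigma_F(t,Q_j)$ over $Q$. Then $\sum2^{j/2}e_j\le Lw(F)$. At least half of $Q$ is covered by $Q_j+B_j$, where

$$B_j=\{u\in2Q:\sigma_F(0,u)\le2e_j\}.$$

Hence $|B_j|\ge2^{-2^j}$. The set $A_j$ attached to $B_j$ in Lemma 2.1(ii) has dimension at most $2^{j+j_0}$, with $j_0=j_0(d)$.

On $B_j$ we have $\int(1-\cos\langle u,x\rangle)\,dF(x)\le2e_j^2$. Averaging over $B_j$ and using Markov's inequality gives $1-F(A_j)\le4e_j^2$. Thus $q_{2^{j+j_0}}\le4e_j^2$, and the claim follows because $w(F)\ge\frac12$.

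*Step 2: $\Phi_2,\Phi_3\lesssim\Phi_1$.* Assume $\Phi_1<\infty$. For $j\ge0$ put

$$r_j=(q_{2^j}+4^{-j})^{1/2},\qquad\lambda_j=2^{j/2}/r_j,\qquad
\Psi=\sum_{j\ge0}2^{j/2}r_j\lesssim\Phi_1.$$

Then $\lambda_0\le1$ and $\lambda_j\uparrow\infty$. Choose Borel sets $A_j$ with $\dim A_j\le2^j$ and $1-F(A_j)\le r_j^2$. If $\lambda_{j-1}^2\le n<\lambda_j^2$, then $ED_n\le2^j+nr_j^2\le2^{j+1}$. Consequently

$$\sum_nn^{-3/2}ED_n\lesssim\sum_{j\ge1}2^j/\lambda_{j-1}=2\Psi.$$

Next let $y(x)=2\Psi\lambda_{j-1}$, where $j\ge1$ is the least index with $x\in A_j$, and let $y(x)=\infty$ if there is none. Then $y\ge1$, and the last identity shows that $y$ is admissible. Since $r_j\to0$, the set $\{y=\infty\}$ is $F$-null. Since also $r_0\ge1$,

$$\int y\,dF\le2\Psi\sum_{j\ge1}\lambda_{j-1}r_{j-1}^2=2\Psi^2.$$

*Step 3: $w(F)\lesssim\min(\Phi_2,\Phi_3)$.* Apply Proposition 3.3, with $n_*=R$, to the restriction of $F$ to a ball. As $\Phi_2,\Phi_3\ge1$, it suffices to bound $\sum b_j$.

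Since $F\ge m_j\rho_j$, a sample of size $n$ from $F$ can be generated so that it contains a sample from $\rho_j$ of independent binomial $(n,m_j)$ size. If $n\ge8n_j/m_j$, Chebyshev's inequality shows that this size is at least $n_j$ with probability at least $\frac12$. Lemma 3.2, for the single index $j$, then gives $ED_n\ge n_j/8$. The $n_j$ are distinct powers of two, so

$$ED_n\ge\frac1{16}\sum_jn_j\,1\{n\ge8n_j/m_j\}.$$

Multiplying by $n^{-3/2}$ and summing gives $\sum b_j\lesssim\Phi_2$.

Now let $y$ be admissible, and sample the $X_{jk}$ of Lemma 3.2. On the event in that lemma, the Cauchy–Schwarz inequality gives

$$\frac12\sum_jb_j\le\sum_j\sum_{k\in I_j}\Big(\frac{m_j}{n_j}\Big)^{1/2}
\le\Big(\sum_j\sum_{k\le n_j}\frac{m_j}{n_j}\,y(X_{jk})\Big)^{1/2}.$$

Squaring and taking expectations, we get $\frac18(\sum b_j)^2\le\sum m_j\int y\,d\rho_j\le\int y\,dF$. This proves (4.1).

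*Step 4.* By Theorem A it remains to show that the series in (ii) diverges almost surely when $\Phi_2=\infty$. Fix a largest dissociated subfamily of $X_1,\ldots,X_n$. Deleting an observation lowers $D_n$ by at most one, and only if the observation belongs to that subfamily. The Efron–Stein inequality [1] therefore gives $\operatorname{Var}D_n\le ED_n$. A partial sum of the series with mean $M$ thus has standard deviation at most $\sum n^{-3/2}(ED_n)^{1/2}\le(3M)^{1/2}$. So the partial sums tend to infinity in probability and, being monotone, almost surely. ∎

If $\rho'$ is the empirical measure of a sample from $\rho$, then $E\int y\,d\rho'=\int y\,d\rho$ for every admissible $y$. Hence (4.1) contains the known inequality (cf. [13])

$$Ew(\rho')\lesssim w(\rho), \tag{4.3}$$

which is used below.

## 5. Weak Convergence: Thin Frequency Sets

For a sequence $x_1,x_2,\ldots$ in $R^d$ put

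$$\sigma_n(s,t)=\Big(\frac1n\sum_{k=1}^n|e^{i\langle s,x_k\rangle}-e^{i\langle t,x_k\rangle}|^2\Big)^{1/2}.$$

A probability measure $\mu$ on $S$ has *positive entropy along* $(x_k)$ if there is a $\delta>0$ such that, for all large $n$,

$$\int\sigma_n(t,\Gamma)\,d\mu(t)\ge\delta\qquad
\text{for all }\Gamma\subset S\text{ with }1\le\#\Gamma\le2^{\delta n}. \tag{5.1}$$

In words, describing the first $n$ phases of a $\mu$-random point to a fixed accuracy takes a number of bits proportional to $n$.

**Theorem 5.1.** *For a nonempty compact $S\subset R^d$ the following are equivalent.*

(a) *$S$ is determining: for every $F$, $Y_n$ converges weakly in $\mathscr C(S)$ if and only if (1.2) holds.*

(b) *For every $F$, if $Z_F$ is a.s. bounded on $S$, then it is sample continuous on $R^d$.*

(c) *There is a constant $K_S$ such that $w(\nu)\le K_Sw_S(\nu)$ for all finite measures $\nu$.*

(d) *There is a $c>0$ such that, for all finite dissociated families $(x_k)$ and all $a_k\ge0$,*

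$$E\Big\|\sum_ka_kg_ke^{i\langle\cdot,x_k\rangle}\Big\|_S\ge c\sum_ka_k.$$

(e) *For every infinite dissociated sequence, $S$ carries a probability measure with positive entropy along it.*

*If these conditions fail, there is a law $F$ carried by a dissociated sequence for which $Y_n$ converges weakly in $\mathscr C(S)$ but not in $\mathscr C(Q)$.*

Every centred real stationary Gaussian field with continuous covariance is, in law, a multiple of some $\operatorname{Re}Z_F$. So (b) is a statement about all such fields.

The main implication is (d) ⇒ (c). Proposition 3.3 produces dissociated sets by sampling from $\nu$, and (d) shows that the sampled field is large on $S$. To return to $\nu$, we must rule out that it is large only because the sample separates points that $\nu$ hardly separates. The next lemma does this by adding up independent maximizers.

**Lemma 5.2.** *Fix $K_0>0$ and an integer $M_0\ge1$. There is a function $\varepsilon(\eta)$, depending only on $d,K_0,M_0$ and tending to zero as $\eta\to0$, with the following property. Let $\rho$ be a probability measure with $w(\rho)\le K_0n^{1/2}$, let $X_1,\ldots,X_n$ be a sample from $\rho$, and put*

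$$G(t)=\frac1n\sum_{k=1}^ng_ke^{i\langle t,X_k\rangle},\qquad
B=\{u\in M_0Q:\sigma_\rho(0,u)\le\eta\}.$$

*Then $E\|G\|_B\le n^{-1/2}+\varepsilon(\eta)$.*

*Proof.* By (2.3), applied given the sample, it suffices to bound $V=E\sup_B\operatorname{Re}G$. Take independent copies $G_1,\ldots,G_M$ of $G$, built from variables $g_{lk},X_{lk}$. Let $u_l\in B$ be a measurable maximizer of $\operatorname{Re}G_l$, and put $u=\sum u_l\in MM_0Q$.

The vector $v_l=u-u_l$ is independent of the variables defining $G_l$, and $\sigma_\rho(0,v_l)\le M\eta$. Therefore

$$E|G_l(u)-G_l(u_l)|\le\frac1n\sum_kE\,|g_{lk}|\,|e^{i\langle v_l,X_{lk}\rangle}-1|\le M\eta.$$

It follows that $E\operatorname{Re}M^{-1}\sum_lG_l(u)\ge V-M\eta$.

Given all $Mn$ sample points, with empirical measure $\rho'$, the field $M^{-1}\sum G_l$ has the law of $(Mn)^{-1/2}Z_{\rho'}$. The cube $MM_0Q$ is a union of $(MM_0)^d$ translates of $Q$. By (2.2) and (4.3),

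$$V\le M\eta+M^{-1/2}\big(KK_0+(2d\log(MM_0))^{1/2}\big).$$

Take $M=\lceil\eta^{-1/2}\rceil$. ∎

*Proof of Theorem 5.1. Step 1:* (d) ⇒ (c). It is enough to treat $\nu$ with compact support. Choose an integer $M_0\ge1$ with $S-S\subset M_0Q$, and let $K_0$ be the constant in (3.2). Fix $\eta>0$ and a negative power of two $\delta$ such that

$$\varepsilon(\eta)+4\delta^{1/2}\le c/8. \tag{5.2}$$

Apply Proposition 3.3 with $n_*=\max(R,1/\delta)$. Sample the $X_{jk}$ of Lemma 3.2, and put

$$G_j(t)=\frac1{n_j}\sum_{k\le n_j}g_{jk}e^{i\langle t,X_{jk}\rangle},\qquad H=\sum_jb_jG_j.$$

With probability at least $\frac12$, the sample contains a dissociated family whose coefficients in $H$ add up to at least $\frac12\sum b_j$. By (d) and the monotonicity in (2.1),

$$E\|H\|_S\ge\frac c4\sum_jb_j. \tag{5.3}$$

For an upper bound, apply Theorem B to $S$ and $\nu$. The numbers $\delta n_j\ge1$ are distinct powers of two, and $\sigma_\nu\ge m_j^{1/2}\sigma_{\rho_j}$. We therefore obtain nonrandom sets $\Gamma_j\subset S$ with $\#\Gamma_j\le2^{\delta n_j}$ and

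$$\sup_{t\in S}\sum_jb_j\,\sigma_{\rho_j}(t,\Gamma_j)\le L\delta^{-1/2}w_S(\nu). \tag{5.4}$$

Let $B_j$ be the set $B$ of Lemma 5.2 for $\rho_j$, and define

$$U_j=\|G_j\|_{\Gamma_j+B_j},\qquad V_j=\Big(\frac1{n_j}\sum_k|g_{jk}|-1\Big)^+.$$

Given the sample, $G_j$ is a stationary Gaussian field of variance $1/n_j\le\delta$. So (2.2) and Lemma 5.2 give $EU_j\le\varepsilon(\eta)+3\delta^{1/2}$. Also $EV_j\le n_j^{-1/2}\le\delta^{1/2}$.

Let $t\in S$. If $\sigma_{\rho_j}(t,\Gamma_j)\le\eta$, then $t\in\Gamma_j+B_j$ and $|G_j(t)|\le U_j$. In any case $|G_j(t)|\le1+V_j$. Hence

$$|G_j(t)|\le U_j+V_j+\eta^{-1}\sigma_{\rho_j}(t,\Gamma_j).$$

By (5.2) and (5.4),

$$E\|H\|_S\le\frac c8\sum_jb_j+L\eta^{-1}\delta^{-1/2}w_S(\nu).$$

Together with (5.3), this bounds $\sum b_j$ by a constant multiple of $w_S(\nu)$. Now (c) follows from (3.3) and $|\nu|^{1/2}\le2w_S(\nu)$.

*Step 2:* (c) ⇒ (b) ⇒ (a). Both implications follow from Theorem A and the observation after it.

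*Step 3:* (d) ⇒ (e). Fix a dissociated sequence, and $\delta>0$ with $\delta+5\delta^{1/2}\le c$. Let $f_n(\mu)$ be the infimum of the integrals in (5.1). It is a concave, weakly upper semicontinuous function on the compact convex set of probability measures on $S$.

Take finitely many weights $\beta_n\ge0$ with sum one, indexed by integers $n\ge1/\delta$. Put

$$G_n(t)=\frac1n\sum_{k\le n}g_ke^{i\langle t,x_k\rangle},\qquad H=\sum_n\beta_nG_n.$$

The coefficients of $H$ are nonnegative with sum one, so $E\|H\|_S\ge c$. Let $\tau$ be a measurable maximizer of $|H|$ on $S$, with law $\mu$. For $\Gamma$ as in (5.1),

$$|G_n(\tau)|\le\|G_n\|_\Gamma+\chi_n\sigma_n(\tau,\Gamma),\qquad\text{where }\chi_n=\Big(\frac1n\sum_{k\le n}|g_k|^2\Big)^{1/2}.$$

By (2.2), $E\|G_n\|_\Gamma\le3\delta^{1/2}$. Moreover $\sigma_n\le2$ and $E|\chi_n-1|\le E|\chi_n^2-1|\le\delta^{1/2}$. Thus $E|G_n(\tau)|\le f_n(\mu)+5\delta^{1/2}$, and hence $\sum\beta_nf_n(\mu)\ge\delta$.

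By the minimax theorem, for every finite set of indices $n\ge1/\delta$ there is a single $\mu$ with $f_n(\mu)\ge\delta$ for all of them. By compactness, one $\mu$ serves for all $n\ge1/\delta$.

*Step 4: a construction.* Suppose that (d) fails. We construct disjoint finite sets $\Lambda_1,\Lambda_2,\ldots$ with dissociated union $\Lambda$, and weights $a_x>0$, such that the measures $\nu_l=\sum_{x\in\Lambda_l}a_x^2\delta_x$ satisfy

$$\sum_{x\in\Lambda_l}a_x=1,\qquad w_S(\nu_l)\le4^{-l}. \tag{5.5}$$

Given the earlier sets, let $M$ be one plus the sum of the lengths of their elements, and choose $N$ violating (2.4). As (d) fails, there is a finite dissociated set with positive weights $a_x$ of sum one and $w_S(\sum a_x^2\delta_x)\le4^{-l}/(4N)$. By (2.1), each weight is at most $1/(2N)$. The set can therefore be split into $N$ parts, each of weight at least $1/(2N)$.

In one of these parts, every nontrivial signed sum has length greater than $M$. Otherwise, taking a short signed sum from each part would give $N$ dissociated points of length at most $M$. Let $\Lambda_l$ be such a part, with its weights rescaled to sum to one. Then (5.5) holds, and by the choice of $M$ the union remains dissociated.

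Put $\nu=\sum\nu_l$. By (2.1) and (5.5), $|\nu|$ and $w_S(\nu)$ are finite. Let $F=\nu/|\nu|$, with atoms $p_x=a_x^2/|\nu|$. Since $\sum a_x=\infty$, (4.2) and Theorem 4.1 show that (1.2) fails for $F$.

*Step 5: if* (d) *fails, so does* (a). Take the $F$ just constructed. Write $Y_n=\sum_lY_n^{(l)}$, where $Y_n^{(l)}$ contains the frequencies in $\Lambda_l$. With independent random signs $\epsilon_k$, symmetrization gives

$$E\|Y_n^{(l)}\|_S\le2E\Big\|\sum_{x\in\Lambda_l}\xi_xp_x^{1/2}e^{i\langle\cdot,x\rangle}\Big\|_S,\qquad
\xi_x=(np_x)^{-1/2}\sum_{k\le n}\epsilon_k1\{X_k=x\}.$$

Here $E\xi_x^2=1$, and the joint law of the $\xi_x$ is invariant under changes of individual signs.

Split each $\xi_x$ at the level $|\xi_x|=2^l$. For the bounded parts use the contraction principle and the domination of Rademacher averages by Gaussian ones. For the remaining parts use $E|\xi_x|1\{|\xi_x|>2^l\}\le2^{-l}$. By (5.5),

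$$\sup_nE\|Y_n^{(l)}\|_S\lesssim|\nu|^{-1/2}\big(2^lw_S(\nu_l)+2^{-l}\big)\le|\nu|^{-1/2}2^{1-l}.$$

For fixed $m$, the sums $\sum_{l\le m}Y_n^{(l)}$ are bounded in mean and lie in a finite-dimensional subspace, so they form a tight sequence. As $m\to\infty$ they approximate $Y_n$ in mean, uniformly in $n$. Hence $(Y_n)$ is tight in $\mathscr C(S)$. Its finite-dimensional distributions converge, so it converges weakly. Thus (a) fails. This also proves the last assertion of the theorem.

*Step 6: if* (d) *fails, so does* (e). Enumerate $\Lambda$ as $x_1,x_2,\ldots$ so that the weights $a_1,a_2,\ldots$ are non-increasing. Then $\sigma_\nu\ge a_nn^{1/2}\sigma_n$. Suppose that $\mu$ satisfies (5.1), and choose an integer $s\ge0$ with $2^{-s}\le\delta$. The sets of Theorem B for $S$ and $\nu$ then satisfy, for all large $j$,

$$\int\sigma_\nu(t,S_{j-s})\,d\mu(t)\ge\delta\,2^{j/2}a_{2^j}.$$

Integrating the inequality of Theorem B against $\mu$ gives $\sum2^ja_{2^j}<\infty$. This contradicts $\sum a_k=\infty$. ∎

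## 6. The Size of Determining Sets

**Theorem 6.1.** (i) *A compact set that generates $R^d$ as an additive group is determining.*

(ii) *There is a determining set that generates a subgroup of Lebesgue measure zero.*

(iii) *Every determining set has positive lower box dimension. However, there are determining sets of Hausdorff dimension $0$, and compact sets of Hausdorff dimension $d$ that are not determining.*

Part (i) covers spheres for $d\ge2$ and products of middle-third Cantor sets. It also covers every compact set carrying a probability measure with power Fourier decay, since a convolution power of such a measure has a continuous density.

*Proof.* (i) Put $S'=S\cup(-S)\cup\{0\}$. By Baire's theorem and symmetry, some $k$-fold sum $S'+\cdots+S'$ contains $Q$. We have

$$\sigma_\nu\Big(\sum_{l\le k}s_l,\sum_{l\le k}t_l\Big)^2\le k\sum_{l\le k}\sigma_\nu(s_l,t_l)^2.$$

Compare $\operatorname{Re}Z_\nu(\sum s_l)$ with $k^{1/2}\sum\operatorname{Re}Z_\nu^{(l)}(s_l)$, where the $Z_\nu^{(l)}$ are independent copies of $Z_\nu$. Since $w_{-S}=w_S$, the Sudakov–Fernique inequality gives

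$$E\sup_Q\operatorname{Re}Z_\nu\le k^{3/2}w_{S'}(\nu)\le3k^{3/2}w_S(\nu).$$

By (2.3) and (2.1), condition (c) of Theorem 5.1 holds.

(ii) Divide the positive integers into consecutive blocks $P_j=(p_j,p_j+j]$, $j\ge1$. Let $T_j$ be the finite set of vectors whose coordinates have the form $\sum_{m\in P_j}e_m2^{-m}$ with $e_m\in\{0,1\}$. Give $\Omega=\{0,1\}^{\mathbb N}$ the coin-tossing measure. Let $\Omega_1,\Omega_2,\ldots$ list its clopen subsets of measure at least $\frac12$, each infinitely often. Put

$$I(\omega)=\{j:\omega\in\Omega_j\},\qquad
S=\Big\{\sum_{j\in I(\omega)}t_j:\ \omega\in\Omega,\ t_j\in T_j\Big\}.$$

The set $S$ is compact, being a continuous image of $\Omega\times\prod T_j$.

Any $k$ points of $\Omega$ are avoided by infinitely many $\Omega_j$. So if $v$ is the first coordinate of a signed sum of $k$ points of $S$, then $2^{p_j}v$ is within $k2^{-j}$ of an integer for infinitely many $j$. By the Borel–Cantelli lemma, the group generated by $S$ is null.

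We verify condition (e). Let the $\tau_j$ be independent and uniform on the $T_j$, and put $\tau_I=\sum_{j\in I}\tau_j$. Then $\tau_{\mathbb N}$ is uniform on $[0,1]^d$. Let $\mu$ be the law of $\tau_{I(\omega)}$, with $\omega$ random and independent of the $\tau_j$.

Given dissociated $x_1,\ldots,x_n$, let $\Theta(t)=(\langle t,x_k\rangle\bmod2\pi)_{k\le n}$. Let $\zeta$ be an independent random point of the $n$-torus whose coordinates are independent with density $1+\frac12\cos\theta$. Densities and the differential entropy $h$ refer to normalized Haar measure, so that $h(\zeta)=-\gamma n$ with an absolute $\gamma>0$. Define

$$f(I)=h(\Theta(\tau_I)+\zeta)-h(\zeta).$$

This is the mutual information between $\tau_I$ and $\Theta(\tau_I)+\zeta$. By Lemma 2.1(i), the density of $\Theta(\tau_{\mathbb N})+\zeta$ is at most $K$. Hence $f(\mathbb N)\ge\gamma n-\log K$.

The function $f$ is non-decreasing in $I$, and $f(\emptyset)=0$. For $j\notin I$, the increment $f(I\cup\{j\})-f(I)$ is the mutual information between $\tau_j$ and $\Theta(\tau_j)+\Theta(\tau_I)+\zeta$. By the data processing inequality it is non-increasing in $I$; this is the submodularity of the entropy of sums (cf. [10]). Putting $\Delta_j=f(\{1,\ldots,j\})-f(\{1,\ldots,j-1\})\ge0$, we get $f(I)\ge\sum_{j\in I}\Delta_j$. Also $\sum_j\Delta_j=f(\mathbb N)$, because the densities involved converge uniformly. Each $j$ belongs to $I(\omega)$ with probability at least $\frac12$, so

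$$E_\omega f(I(\omega))\ge\tfrac12(\gamma n-\log K). \tag{6.1}$$

Now let $\Gamma\subset S$ be finite and nonempty, and let $\pi$ be a measurable $\sigma_n$-nearest point map into $\Gamma$. The relative entropy between the translates of the density $1+\frac12\cos\theta$ by $a$ and by $b$ is at most $|e^{ia}-e^{ib}|$. So the relative entropy of $\Theta(t)+\zeta$ with respect to $\Theta(\pi t)+\zeta$ is at most $n\sigma_n(t,\Gamma)$. Conditioning the mutual information on $\pi\tau_I$ gives

$$f(I)\le\log\#\Gamma+nE\sigma_n(\tau_I,\Gamma).$$

Average this over $\omega$ and use (6.1). We obtain (5.1), with $\delta=\gamma/8$, for all large $n$.

(iii) Let $\mathbf e$ be the first coordinate vector, and apply condition (e) to $x_k=2^k\mathbf e$. Then $\sigma_n(s,t)\le2^n|s-t|$. So for all large $n$, the set $S$ cannot be covered by $2^{\delta n}$ balls of radius $\delta2^{-n-1}$ with centres in $S$. Its lower box dimension is therefore positive.

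Next divide the binary positions into consecutive blocks with endpoints $j!$. Let $S^{(1)}$ and $S^{(2)}$ consist of the points of $[0,1]^d$ whose coordinates have expansions vanishing on the even and on the odd blocks, respectively. Each has lower box dimension zero, so their union has Hausdorff dimension zero. Since $S^{(1)}+S^{(2)}=[0,1]^d$, the union is determining by (i).

Finally, let $S$ consist of the points of $[0,1]^d$ whose coordinates have binary expansions vanishing at the positions in $\bigcup_j(j^3,j^3+j]$. These positions have density zero, so $S$ has Hausdorff dimension $d$. The sequence $x_j=2\pi2^{j^3}\mathbf e$ is dissociated, and

$$|e^{i\langle t,x_j\rangle}-1|\le2\pi2^{-j},\qquad t\in S.$$

The $\sigma_n$-diameter of $S$ thus tends to zero, and condition (e) fails. ∎

*Remark 6.2.* In the proof of (ii), one measure $\mu$ serves for all dissociated sequences. We do not know whether every determining set carries such a measure.
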